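# Doubly Fair Dynamic Pricing with a Tolerance: Three Groups Are Harder Than Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the doubly fair pricing model of Xu, Qiao and Wang, all customer groups must be offered the same expected price, and their buyers must pay the same expected price. We study the version in which paid prices may differ by a tolerance $\delta$. We determine, up to constants, the minimax regret in $T$ and $\delta$ of a seller who, with high probability, never exceeds the tolerance. Capped at $T$, it is $\sqrt{T\log T}+\delta^{-2}\log T$ for two groups, but $T^{3/4}(\log T)^{1/4}+\delta^{-2}\log T$ for every larger number of groups. The separation needs only four prices and persists at constant $\delta$. With three groups and regret $O(T^{3/4})$, the unfairness in excess of the tolerance is $\Omega(\sqrt T)$, as large as with no tolerance at all. With two groups and regret $\tilde O(\sqrt T)$, the optimal excess is $\tilde\Theta(1/\delta)$ for $T^{-1/2}\le\delta\ll T^{-1/4}$, and it vanishes for $\delta\gg T^{-1/4}$. This disproves the rate $1/(\sqrt T\delta)$ conjectured by Xu, Qiao and Wang.

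## 1 Introduction

Xu, Qiao and Wang (2023) added two fairness requirements to the posted-price learning problem of Kleinberg and Leighton (2003). With $G$ customer groups, the interaction is as follows.

> **Online pricing with groups.** For $t=1,\dots,T$:
> 1. The seller chooses a price distribution for each group.
> 2. A customer arrives from a random, observed group.
> 3. A price drawn from that group's distribution is offered.
> 4. The seller observes whether it is accepted, and collects it if so.

*Procedural fairness* equates the expected offered prices across groups. *Substantive fairness* equates the expected accepted prices, which depend on the unknown demand. For two groups, their algorithm FPA is procedurally fair and has $\tilde O(\sqrt T)$ regret and cumulative substantive unfairness. They show that regret $O(\sqrt T)$ forces unfairness $\Omega(\sqrt T)$.

In their Section 6, they propose charging only the unfairness above a tolerance $\delta$. For $\delta>T^{-1/2}$ they conjecture that the optimal regret remains $\Theta(\sqrt T)$, while the optimal unfairness falls to $\Theta(1/(\sqrt T\delta))$. In an appendix they expect their methods to extend directly to more groups.

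We determine how much a tolerance helps. The answer changes between two groups and three.

**Example 1.** Three groups of equal size have the following acceptance rates. Prices are in quarters.

| Acceptance rate | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Group 1 | 0.90 | 0.90 | 0.40 | 0.10 |
| Group 2 | 0.64 | 0.49 | 0.49 | 0.49 |
| Group 3 | 0.96 | 0.96 | 0.56 | 0.56 |

Offer the groups lotteries on $\{2,3\}$, $\{1,4\}$ and $\{2,4\}$ respectively, each with mean $2.6$. Every group then has expected accepted price $2.4$. The revenue is $8/5$, which is optimal. The best fixed price earns $47/30$.

This policy is fragile. Among all lotteries with mean $2.6$, Group 1 has the one with the highest accepted price and Group 2 the one with the lowest. As functions of the mean, these two extreme values are tangent at $2.6$.

If the entry $0.40$ drops by $\zeta$, an interval of means of length about $\sqrt\zeta$ therefore admits no fair policy. Leaving this interval forces the use of inferior prices to keep Group 3 in line, which costs order $\sqrt\zeta$ per round. A seller cannot rule out $\zeta\approx T^{-1/2}$, so caution costs $T^{3/4}$ in total.

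**Summary of Results.** Put $\beta=1$ for two groups and $\beta=1/2$ for three or more.

- We prove a lower bound on the excess unfairness for every sublinear regret budget and every small tolerance (Theorem 7). In particular, regret $O(T^{1-\beta/2})$ forces excess $\Omega(\sqrt T)$, even at constant $\delta$.
- We give an algorithm that, with high probability, stays within the tolerance in every round (Theorem 5). Its regret is $O\big(T(\log T/T)^{\beta/2}+\delta^{-2}\log T\big)$. This is optimal, including the logarithms (Corollary 8).
- We obtain the phase diagram of excess unfairness in the tolerance and the regret budget (Corollary 9). It disproves the conjecture above.

**Technical Novelty.** The lower bound combines a tangency between two groups with a transversal crossing by a third.

The upper bound shows that nothing worse can happen, however many groups there are. Removing $\epsilon$ of unfairness from a nearly optimal policy costs $O(\epsilon^\beta)$ in revenue, uniformly over demands (Theorem 4). Moreover, the repaired policy can be mixed with a constant fraction of the original. This needs proof, because a mixture of fair policies can be unfair. It lets the seller collect data about a policy that cannot yet be certified as fair.

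## 2 Related Works

**Fairness in Pricing.** Cohen, Elmachtoub and Lei (2022) compare fairness notions under known demand, and Cohen, Miao and Wang (2021) study fair pricing with learning. Chen, Lyu, Zhang and Zhou (2021) obtain the rate $T^{4/5}$ under price fairness with nonparametric demand. Chen, Simchi-Levi and Wang (2023) obtain $T^{2/3}$ under contextual utility fairness. Both of these rates arise with a continuum of prices.

The closest work is Xu, Qiao and Wang (2023). The model and the relaxation are theirs. So is the idea of exploring with the good policy that maximizes the probability of each price. Their "Small Relaxation Gain" lemma bounds the gain from relaxing exact fairness for two groups, with a constant that comes from a demand-dependent polytope. Theorem 4 makes that bound uniform over demands and tolerances. Appendix A.3 shows that no uniform linear bound holds for three groups.

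**Safe Online Learning.** For a linear constraint and a known safe action with margin $\delta$, Pacchiano et al. (2021) obtain zero violation and regret $\tilde O(\sqrt T/\delta)$. Their lower bound contains a $\delta^{-2}$ term. Stradi et al. (2025) and Zuo and Stradi (2026) show that $\sqrt T$ divided by the best available margin is unavoidable in constrained MDPs.

Fixed prices have margin $\delta$ in our problem, yet the rates differ in both directions. With two groups, $\sqrt T$ is not multiplied by $1/\delta$. With three groups, $\sqrt T$ is unattainable even at constant margin.

Hutchinson, Turan and Alizadeh (2023) bound regret from above through the "sharpness" of a possibly non-convex safe set, a relative of our repair cost. An initial phase of safe exploration appears in Amani, Alizadeh and Thrampoulidis (2019). Proposition 6 applies the doubly optimistic rule of Chen, Gangrade and Saligrama (2022).

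## 3 Problem Setup

**Problem Description.** A *market* consists of $G\ge2$ groups with arrival probabilities $q_e>0$, prices $0<v_1<\dots<v_d\le1$, and a number $f>0$. The seller knows the market, the horizon $T\ge2$ and the tolerance $\delta\in[0,1]$. An *instance* is an unknown array of acceptance probabilities with
$$1\ge F_e(1)\ge\dots\ge F_e(d)\ge f\qquad(e=1,\dots,G).$$
Customers are independent across rounds.

**Key Quantities.** For a price distribution $\mu$, the acceptance rate, revenue and expected accepted price of group $e$ are
$$A_e(\mu)=\sum_j\mu(j)F_e(j),\qquad R_e(\mu)=\sum_j\mu(j)v_jF_e(j),\qquad s_e(\mu)=\frac{R_e(\mu)}{A_e(\mu)}.$$
A *policy* is a tuple $\pi=(\pi^1,\dots,\pi^G)$ of price distributions with a common mean $r(\pi)$. Every policy is thus procedurally fair, and the set $\Pi$ of policies is a polytope. We write $A_e(\pi)$ for $A_e(\pi^e)$, and similarly for $R_e$ and $s_e$. Define
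$$R(\pi)=\sum_eq_eR_e(\pi),\qquad S(\pi)=\max_es_e(\pi)-\min_es_e(\pi),$$
$$\mathrm{OPT}(\sigma)=\max\{R(\pi):\pi\in\Pi,\ S(\pi)\le\sigma\}.$$
The policy $\mathsf p_j$ that offers $v_j$ to everyone has $S(\mathsf p_j)=0$.

**Definition 2 (Regret and Excess Unfairness).** An algorithm that plays $\pi_1,\dots,\pi_T\in\Pi$ has
$$\mathrm{Reg}=\sum_{t=1}^T\big(\mathrm{OPT}(\delta)-R(\pi_t)\big),\qquad \mathrm{Exc}=\sum_{t=1}^T\big(S(\pi_t)-\delta\big)_+.$$

As in Xu, Qiao and Wang (2023), an unfair round may have negative regret. Our lower bounds allow for this.

**Definition 3 (Any-Time Fairness).** An algorithm is *any-time fair* if, on every instance, $\mathrm{Exc}=0$ with probability at least $1-T^{-2}$.

**Goal of Algorithm Design.** We seek the least worst-case expected excess for each bound on the worst-case expected regret. We also seek the least regret of an any-time fair algorithm.

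**Technical Assumptions.** We assume $d\ge3$. Otherwise all groups must receive the same distribution, and a fixed price is optimal. The market is fixed. Constants, including those in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on it. They never depend on the instance, $T$ or $\delta$.

## 4 Algorithm

Let $K\ge1$ be the market constant of Theorem 4 below. Set
$$\iota=\log(3GdT^3),\quad \eta_k=(4K^2)^{-k},\quad \sigma_k=(\delta-\eta_k)_+,\quad n_k=\left\lceil\frac{640Kd\,\iota}{f^2\eta_k^2\min_eq_e}\right\rceil .$$
At any time, $\hat F_e(j)$ is the empirical acceptance rate clipped to $[f,1]$, or $1$ if there are no data. The estimates $\hat R$ and $\hat S$ use $\hat F$ in place of $F$. Let $P_e(j)$ be the sum of $\pi_t^e(j)$ over past rounds, and define
$$b_e(j)=\sqrt{\frac{5\iota}{q_e(1+P_e(j))}},\qquad \mathrm{err}(\pi)=\frac2f\max_e\sum_j\pi^e(j)b_e(j).$$

> **Algorithm 1: Ladder Pricing Algorithm (LPA).** Input: a starting level $k_0\ge0$.
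>
> **Warm-up.** Play each fixed price for $n_{k_0}$ rounds.
>
> **For** epoch $k=k_0,k_0+1,\dots$:
> 1. Using all past data, form $\mathcal C_k=\{\pi\in\Pi:\mathrm{err}(\pi)\le\eta_k/4,\ \hat S(\pi)\le\sigma_k+3\eta_k/4\}$.
> 2. Form $\Pi_k=\{\pi\in\mathcal C_k:\hat R(\pi)\ge\max_{\mathcal C_k}\hat R-4K\eta_k^\beta\}$.
> 3. For each pair $(e,j)$, play a maximizer of $\pi^e(j)$ over $\Pi_k$ for $n_{k+1}$ rounds.
>
> Stop after $T$ rounds. If some $\mathcal C_k$ is empty, finish with a fixed price.

### 4.1 Algorithm Components

**Certified Policies.** When the confidence bounds hold, every policy in $\mathcal C_k$ has $S\le\max\{\delta,\eta_k\}$. Once $\eta_k\le\delta$, no further excess is incurred.

**No Permanent Elimination.** Unlike the candidate sets of FPA, the sets $\Pi_k$ are not nested and need not contain the optimal policy. The analysis instead follows a *ladder* of policies, one in each $\Pi_k$. Each contains a constant fraction of the next.

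### 4.2 Computational Cost

LPA solves $Gd+1$ non-convex programs in each of $O(\log T)$ epochs. As with FPA, we treat these as oracle calls and make no claim about running time.

## 5 Regret and Unfairness Analysis

### 5.1 Regret Upper Bound

**Theorem 4 (Repair).** Every market has a constant $K\ge1$ with the following property. Take any instance, $\sigma\ge0$ and $\epsilon\in(0,1]$. Suppose that $\pi\in\Pi$ satisfies
$$S(\pi)\le\sigma+\epsilon,\qquad R(\pi)\ge\mathrm{OPT}(\sigma)-\epsilon^\beta.$$
Then there is a $\pi'\in\Pi$ such that
$$R(\pi')\ge R(\pi)-K\epsilon^\beta,\qquad S\big(\theta\pi+(1-\theta)\pi'\big)\le\sigma+K\theta\epsilon\quad\text{for all }\theta\in[0,1].\tag{1}$$
In particular, taking $\pi$ optimal at tolerance $\sigma+\epsilon$ and $\theta=0$ gives
$$\mathrm{OPT}(\sigma+\epsilon)\le\mathrm{OPT}(\sigma)+K\epsilon^\beta.\tag{2}$$

*Proof sketch.* At a fixed mean, spreading a lottery lowers its accepted price, and narrowing it raises that price. If these moves do not suffice, we change the mean and move to a root of a quadratic. With two groups we may adjust whichever group is cheaper, and linearity of revenue pays for the change of mean. With more groups, the remaining ones must be realigned, which costs $O(\sqrt\epsilon)$. The full proof is in Appendix A.1.

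**Theorem 5 (Regret and Unfairness).** On every instance of every market, each of the following holds with probability at least $1-T^{-2}$.

(a) If $k_0=0$, then LPA has
$$\mathrm{Reg}\lesssim T(\log T/T)^{\beta/2},\qquad \mathrm{Exc}\lesssim\min\{\sqrt{T\log T},\ \delta^{-1}\log T\}.$$

(b) If $\delta>0$ and $k_0$ is the least $k\ge 0$ with $\eta_k\le\delta$, then LPA has
$$\mathrm{Reg}\lesssim T(\log T/T)^{\beta/2}+\delta^{-2}\log T,\qquad \mathrm{Exc}=0.$$

A standard argument covers smaller regret budgets when $G\ge3$.

**Proposition 6 (Optimism).** In each round, play a maximizer of $\hat R+\mathrm{err}$ subject to $\hat S-\mathrm{err}\le\delta$. With probability at least $1-T^{-2}$, both $\mathrm{Reg}$ and $\mathrm{Exc}$ are at most $O(\sqrt{T\log T})$.

Both results are proved in Appendix A.2. The failure event adds at most $1/T$ to each expectation.

### 5.2 Unfairness Lower Bound

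Let $\mathcal M_G$ be the market with prices $\{\frac14,\frac12,\frac34,1\}$ and $f=\frac1{50}$. For $G=2$, let $q_1=q_2=\frac12$. For $G\ge3$, let $q_1=q_2=\frac13$ and split the remaining third equally.

**Theorem 7 (Excess Unfairness Lower Bound).** For each $G\ge2$ there are $c,C,\delta_0,T_0>0$ such that the following holds in $\mathcal M_G$. Let $T\ge T_0$, $0\le\delta\le\delta_0$ and $0\le B\le cT$, and put $\bar\delta=\max\{\delta,T^{-1/2}\}$. If an algorithm has $\mathbb E[\mathrm{Reg}]\le B$ on every instance, then on some instance
$$\mathbb E[\mathrm{Exc}]\ \ge\ \frac c{\bar\delta}\,e^{-CB\bar\delta^2}+c\sqrt T\cdot\begin{cases}e^{-CB^2/T},&G=2,\\ e^{-CB^4/T^3},&G\ge3.\end{cases}\tag{3}$$

The first term comes from the early rounds, before any profitable policy can be certified. The second comes from staying near the fairness boundary throughout the horizon. The proof is in Appendix A.3.

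### 5.3 Optimal Rates

**Corollary 8 (Minimax Regret of Any-Time Fairness).** For large $T$ and $0<\delta\le\delta_0$, the minimax expected regret of any-time fair algorithms in $\mathcal M_G$ is
$$\Theta\Big(\min\Big\{T,\ \sqrt{T\log T}+\frac{\log T}{\delta^2}\Big\}\Big)\quad\text{if }G=2,$$
$$\Theta\Big(\min\Big\{T,\ T^{3/4}(\log T)^{1/4}+\frac{\log T}{\delta^2}\Big\}\Big)\quad\text{if }G\ge3.$$
The upper bounds hold in every market.

*Proof.* Theorem 5(b) gives the upper bounds. An any-time fair algorithm has $\mathbb E[\mathrm{Exc}]\le1/T$. If its regret bound is $B\le cT$, then each term of (3) is at most $1/T$. Hence $B\gtrsim\bar\delta^{-2}\log T$ and $B\gtrsim T(\log T/T)^{\beta/2}$. ∎

**Corollary 9 (Phase Diagram).** Let $\delta=T^{-\alpha}$ and let the regret budget be $T^\nu$, for fixed $\alpha>0$ and $\frac12<\nu<1$. Put $\nu_2=\frac12$, and $\nu_G=\frac34$ for $G\ge3$. For large $T$, the least worst-case expected excess in $\mathcal M_G$ is as follows.

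| Regret exponent | Optimal excess |
|---|---|
| $\nu<\nu_G$ | $\tilde\Theta(\sqrt T)$ |
| $\nu_G<\nu<2\alpha$ | $\tilde\Theta(\min\{1/\delta,\sqrt T\})$ |
| $\nu>\max\{\nu_G,2\alpha\}$ | at most $1/T$ |

*Proof.* The three upper bounds are Proposition 6, Theorem 5(a) and Theorem 5(b). The lower bound in the first row is the second term of (3). The one in the second row is its first term. ∎

## 6 Discussion

**The Conjectured Rate.** With two groups and regret $O(\sqrt T)$, Theorem 7 gives excess $\Omega(\sqrt T)$ for every $\delta\le\delta_0$. If logarithmic factors are allowed in the regret, the excess is still $\Omega(1/\delta)$ for $\delta=T^{-\alpha}$ with $\frac14<\alpha<\frac12$, and Theorem 5(a) attains this up to a logarithm. The conjectured $1/(\sqrt T\delta)$ is below $1$ in this range. Read as a per-round rate, it would total $\sqrt T/\delta$, which Theorem 5(a) beats. So it fails under either reading.

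**From Two Groups to Many.** At $\delta=0$, Proposition 6 confirms that $\tilde O(\sqrt T)$ regret and unfairness extend to any number of groups. What does not extend is the linear price of fairness, whose coefficient $L$ is an input of FPA. In $\mathcal M_3$, for every small $\delta$, some instance has $\mathrm{OPT}(\delta)-\mathrm{OPT}(0)\gtrsim\sqrt\delta$.

**Limitations.** Our rates are tight in $T$ and $\delta$. We have not optimized the dependence on $d$, $G$, $f$ or the price spacing. The excess bounds in Corollary 9 match only up to logarithms.

## 7 Conclusion

With two groups, a tolerance above roughly $T^{-1/4}$ removes all excess unfairness at regret $\tilde O(\sqrt T)$. With three groups, even a small constant tolerance leaves excess of order $\sqrt T$ until the regret passes $T^{3/4}$. Further groups do not raise this exponent.

---

# Appendix

## A Proof Details

### A.1 Proof of Theorem 4

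The *position* of $r\in[v_i,v_{i+1}]$ is $x=(r-v_i)/(v_{i+1}-v_i)$. The *narrow* distribution $\mathsf n(r)$ has mean $r$ and support in $\{v_i,v_{i+1}\}$. The *wide* distribution $\mathsf w(r)$ has mean $r$ and support in $\{v_1,v_d\}$. Put
$$u_e(r)=s_e(\mathsf n(r)),\qquad l_e(r)=s_e(\mathsf w(r)).$$
We write $\mathbf 1_j$ for the point mass at $v_j$, and extend $A_e$ and $R_e$ linearly to $\mathbb R^d$.

The first two lemmas concern one group, whose index we omit. If $\mu$ has mean $r$, expanding $rA(\mu)-R(\mu)$ gives
$$A(\mu)\,(r-s(\mu))=\sum_{k<k'}\mu(k)\mu(k')(v_{k'}-v_k)\big(F(k)-F(k')\big)\ \ge0.\tag{4}$$

**Lemma 10 (Flatness).** Let $\mu$ have mean $r\in[v_i,v_{i+1}]$. Let $j\in\{i,i+1\}$ and $\xi=|r-v_j|/(v_{i+1}-v_i)<1$. Then
$$|A(\mu)-F(j)|+|R(\mu)-rF(j)|\lesssim\frac{r-s(\mu)}{1-\xi}.$$

*Proof.* Prices above $v_j$ exceed $r$ by $\gtrsim1-\xi$, and prices below $v_j$ fall short of $r$ by $\gtrsim1-\xi$. As the mean is $r$, both $\{k\le j\}$ and $\{k\ge j\}$ have mass $\gtrsim1-\xi$.

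For $k\le j\le k'$ we have $F(k)-F(k')=|F(k)-F(j)|+|F(k')-F(j)|$. Keeping only these pairs in (4) gives
$$r-s(\mu)\gtrsim(1-\xi)\sum_k\mu(k)|F(k)-F(j)|.$$
The last sum bounds each term on the left of the claim. ∎

**Lemma 11 (Moves at a Fixed Mean).** Let $\mu$ have mean $r$ with position $x$, and put $m=\min\{x,1-x\}$. Then $l(r)\le s(\mu)\le u(r)\le r$.

Moving $\mu$ along the segment toward $\mathsf w(r)$ thus weakly *lowers* $s$, and moving it toward $\mathsf n(r)$ weakly *raises* $s$. Suppose such a move changes $s$ by $t$ in absolute value. Then the following hold, where a bound with zero denominator is void.

(a) $A$ and $R$ change by $O(t/m)$.

(b) Lowering loses at most $O(t/(v_d-r))$ revenue, and raising loses at most $O(t/x)$.

(c) Either move loses at most $O(\sqrt t)$ revenue.

*Proof.* We use mean-preserving spreads (Rothschild and Stiglitz, 1970). An *elementary spread* is $D=\omega\mathbf 1_k+(1-\omega)\mathbf 1_{k'}-\mathbf 1_j$, where $k<j<k'$ and $\omega v_k+(1-\omega)v_{k'}=v_j$. Put
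$$a=\omega(F(k)-F(j))\ge0,\qquad b=(1-\omega)(F(j)-F(k'))\ge0.$$
Then $A(D)=a-b$ and $R(D)=v_ka-v_{k'}b$.

The vector $\mathsf w(r)-\mu=\sum_j\mu(j)(\mathsf w(v_j)-\mathbf 1_j)$ is a nonnegative combination of spreads with outer indices $1$ and $d$.

Let $\tilde{\mathsf n}$ be the affine extension of $\mathsf n$ from $[v_i,v_{i+1}]$. Then $\mu-\mathsf n(r)=\sum_j\mu(j)(\mathbf 1_j-\tilde{\mathsf n}(v_j))$. This is a nonnegative combination of spreads on the triples $(j,i,i+1)$ with $j<i$ and $(i,i+1,j)$ with $j>i+1$.

Each of the two vectors therefore has $A(D)=a-b$ and $R(D)=pa-p'b$ for some $a,b\ge0$. In the wide case $(p,p')=(v_1,v_d)$. In the narrow case $p\in[v_1,v_i]$ and $p'\in[v_{i+1},v_d]$. In the respective cases,
$$A(\mu)(s(\mu)-l)=(l-p)a+(p'-l)b,\qquad A(\mu)(u-s(\mu))=(u-p)a+(p'-u)b.$$
Both right sides are nonnegative. Together with (4), this proves the ordering.

Next, $l-v_1\ge f(r-v_1)$, $u-v_i\ge f(r-v_i)$, and $l,u\le r$. Performing a fraction $\lambda$ of a move produces at least $f\lambda$ times its full change in $s$. Hence
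$$t\gtrsim\lambda\big(xa+(p'-r)b\big),\qquad p'-r\gtrsim1-x.$$
The changes in $A$ and $R$ are at most $\lambda(a+b)$. Lowering loses at most $\lambda b$, and raising at most $\lambda a$. This proves (a) and (b).

For (c), every distribution with mean $r$ is within $O(v_d-r)$ of $\mathbf 1_d$. So lowering loses $O(\min\{t/(v_d-r),\,v_d-r\})=O(\sqrt t)$.

Raising is covered by (b) when $x\ge\frac12$. When $x<\frac12$, apply Lemma 10 with $j=i$ to both $\mu$ and $\mathsf n(r)$. It gives
$$|R(\mu)-R(\mathsf n(r))|\lesssim r-s(\mu)\le(u-s(\mu))+x.$$
The loss is therefore $O(\min\{t/x,\,t+x\})=O(\sqrt t)$. ∎

**Lemma 12 (Mixtures).** Suppose that $S(\pi)\le\sigma+\epsilon$, that $S(\pi')\le\sigma$, and that
$$|A_e(\pi)-A_e(\pi')|\cdot|s_e(\pi)-s_e(\pi')|\lesssim\epsilon\quad\text{for all }e.\tag{5}$$
Then $S(\theta\pi+(1-\theta)\pi')\le\sigma+O(\theta\epsilon)$ for all $\theta\in[0,1]$.

*Proof.* Under the mixture, group $e$ has accepted price $\omega_es_e(\pi)+(1-\omega_e)s_e(\pi')$, where
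$$\omega_e=\frac{\theta A_e(\pi)}{\theta A_e(\pi)+(1-\theta)A_e(\pi')},\qquad|\omega_e-\theta|\le\frac\theta f|A_e(\pi)-A_e(\pi')|.$$
By (5), this price is $\theta s_e(\pi)+(1-\theta)s_e(\pi')+O(\theta\epsilon)$. Take differences between groups. ∎

We now prove the theorem. If $S(\pi)\le\sigma$, take $\pi'=\pi$. So assume $\sigma<S(\pi)\le1$. Then $r=r(\pi)$ lies in $(v_1,v_d)$.

#### Two groups

Label the groups so that $s_2(\pi)>s_1(\pi)$. The function
$$Q=A_1A_2(s_2-s_1-\sigma)=R_2A_1-R_1A_2-\sigma A_1A_2$$
is a polynomial of degree at most two on $\Pi$, and its zeros have $S=\sigma$.

**Step 1: Make the cheaper move.** If $r\le(v_{d-1}+v_d)/2$, move $\pi^2$ toward $\mathsf w(r)$. Otherwise move $\pi^1$ toward $\mathsf n(r)$. Stop if $Q$ reaches zero.

The accepted price changes by at most $\epsilon$, so the loss is $O(\epsilon)$ by Lemma 11(b). If $Q$ reaches zero, Lemma 12 finishes the proof. Otherwise the completed move gives a policy $\hat\pi$ with
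$$0<Q(\hat\pi)\le\epsilon,\qquad R(\hat\pi)\ge R(\pi)-O(\epsilon).$$

**Step 2: Decompose $\hat\pi$.** In the first case, $\hat\pi=\sum_j\pi^1(j)\,(\mathbf 1_j,\mathsf w(v_j))$. In the second case, let $x$ be the position of $r$ in $[v_{d-1},v_d]$. The mean constraint gives $\pi^2(d)\ge x$, and
$$\hat\pi=x\,(\mathbf 1_d,\mathbf 1_d)+(1-x)\Big(\mathbf 1_{d-1},\frac{\pi^2-x\mathbf 1_d}{1-x}\Big).$$
In both cases $\hat\pi$ is a mixture of at most $d$ policies that give Group 1 a deterministic price. By (4), each of these components has $s_2\le s_1$, and hence $Q\le0$.

Let $H$ be their convex hull. We claim that
$$\rho\in H\ \text{ and }\ Q(\rho)\ge0\quad\Longrightarrow\quad R(\rho)\le\mathrm{OPT}(\sigma).\tag{6}$$
Indeed, some component has revenue at least $R(\rho)$. The segment from $\rho$ to that component contains a zero of $Q$, whose revenue is also at least $R(\rho)$.

In particular, $R(\hat\pi)\le\mathrm{OPT}(\sigma)\le R(\pi)+\epsilon$. Only one group has moved, and $A_e=R_e/s_e$. Therefore
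$$|R_e(\hat\pi)-R_e(\pi)|+|A_e(\hat\pi)-A_e(\pi)|\lesssim\epsilon\qquad(e=1,2).\tag{7}$$

**Step 3: Move to a root.** Some component has weight at least $1/d$. So there is a segment $\rho(p)\in H$, $0\le p\le1$, that starts at this component and has $\rho(p_0)=\hat\pi$ at $p_0=1-1/d$. Write $Q(p)=Q(\rho(p))$.

Let $p_-$ be the last zero of $Q$ in $[0,p_0)$. Let $p_+$ be the first zero in $(p_0,1]$, or $1$ if there is none. If $p_+$ is a zero, let $p'$ be whichever of $p_\pm$ is nearer to $p_0$. Otherwise let $p'=p_-$.

In either case $p_0$ is a convex combination of $p_-$ and $p_+$ with weight at least $1/d$ on $p'$. Put $\pi'=\rho(p')$. Applying (6) to both endpoints gives
$$\mathrm{OPT}(\sigma)-R(\pi')\le d\,\big(\mathrm{OPT}(\sigma)-R(\hat\pi)\big)\lesssim\epsilon.$$
Since $\mathrm{OPT}(\sigma)\ge R(\hat\pi)\ge R(\pi)-O(\epsilon)$, this proves the revenue bound.

On $[p_-,p_+]$ we can write $Q(p)=|p-p'|\Lambda(p)$, with $\Lambda$ affine and nonnegative. The weight bound implies $\Lambda(p)\le d\Lambda(p_0)$ for $p$ between $p'$ and $p_0$. Hence
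$$0\le Q\big(\theta\hat\pi+(1-\theta)\pi'\big)\le d\theta\epsilon,$$
and this mixture has $S\le\sigma+d\theta\epsilon/f^2$. By (7), replacing $\hat\pi$ with $\pi$ changes $S$ by $O(\theta\epsilon)$. This proves (1) for $G=2$.

#### Three or more groups

Put $\phi(r)=\max_el_e(r)-\min_eu_e(r)$. By Lemma 11, every policy $\rho$ has $S(\rho)\ge\phi(r(\rho))$.

**Step 1: Alignment at a fixed mean.** Suppose a policy $\rho$ has $\phi(r(\rho))\le\sigma<S(\rho)$. The intervals
$$[\min_es_e,\ \max_es_e-\sigma]\qquad\text{and}\qquad[\max_el_e-\sigma,\ \min_eu_e]$$
are nonempty. They intersect because $l_e\le s_e\le u_e$.

Pick a common point $a$, and use Lemma 11 to move each $s_e$ to the nearest point of $[a,a+\sigma]$. The result has $S\le\sigma$, and no $s_e$ moves by more than $S(\rho)-\sigma$. We call this *aligning* $\rho$.

If $\phi(r)\le\sigma$, aligning $\pi$ proves (1), by Lemmas 11(c) and 12. So assume $\sigma<\phi(r)\le\sigma+\epsilon$. Since $\phi\le0$ at every price, $r$ lies strictly between two adjacent prices $v_i$ and $v_{i+1}$. Let $x_0$ be its position, and put $m=\min\{x_0,1-x_0\}$. Distances within this interval are measured in position units.

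**Step 2: The obstruction is a single quadratic.** The value $u_e$ is an increasing function of $F_e(i+1)/F_e(i)$, and $l_e$ is an increasing function of $F_e(d)/F_e(1)$. After relabeling, we thus have $\phi=l_2-u_1$ on all of $[v_i,v_{i+1}]$. The two groups are distinct because $\phi(r)>0$.

As a function of position, $Q=A_1(\mathsf n)A_2(\mathsf w)(\phi-\sigma)$ has degree at most two and bounded coefficients. It satisfies $Q(0),Q(1)\le0<Q(x_0)\le\epsilon$. Hence
$$Q(x)=\kappa(x-x_-)(x_+-x),\qquad0<\kappa\lesssim1,\qquad0\le x_-<x_0<x_+\le1.$$
Let $x'$ be the root nearer to $x_0$, and put $y=|x'-x_0|$. Then
$$y\le m,\qquad\kappa y^2\le\epsilon,\qquad\kappa y\lesssim\sqrt\epsilon.\tag{8}$$

Put $\Delta_1=F_1(i)-F_1(i+1)$ and $\Delta_2=F_2(1)-F_2(d)$. By (4), a mean $z$ with position $x$ satisfies
$$z-u_1(z)\asymp\Delta_1x(1-x),\qquad z-l_2(z)\asymp\Delta_2(z-v_1)(v_d-z).\tag{9}$$
Call a price *interior* if it is neither $v_1$ nor $v_d$. As $d\ge3$, one of $v_i,v_{i+1}$ is interior. There, (9) gives $\sigma+\Delta_2\lesssim-Q\le\kappa$. Then $Q(\frac12)\le\kappa$ and (9) give $\Delta_1\lesssim\kappa$.

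Every group satisfies $s_e(\pi)\ge l_2(r)-\sigma-\epsilon>u_1(r)-\epsilon$. Consequently,
$$g:=\max_e\big(r-s_e(\pi)\big)\lesssim\kappa m+\epsilon.\tag{10}$$

**Step 3: Choose a center.** We first show that if both roots are within $\frac12$ of an interior endpoint of $[v_i,v_{i+1}]$, then $m\gtrsim1$. In that case $r$ is bounded away from $v_1$ and $v_d$. So $Q(x_0)>0$ and (9) give $\Delta_1>0$ and $\sigma+\Delta_2\lesssim\Delta_1m$. On the other hand, $Q(\frac12)\le0$ gives $\Delta_1\lesssim\sigma+\Delta_2$. The claim follows.

Fix a sufficiently small constant $m_0\le\frac14$. We choose an endpoint $v_j$, at distance $\xi$ from $x_0$, and a factor $\lambda$.

- Suppose the endpoint on the side of $x'$ is within $1-m_0$ of $x_0$. Choose it, and set $\lambda=1-y/\xi\in[0,1]$.
- Otherwise choose the opposite endpoint, so that $\xi=m<m_0$, and set $\lambda=1+y/m\le2$. Both roots are within $2m$ of this endpoint. By the claim, it is $v_1$ or $v_d$. Since $m_0$ is small, each $\pi^e$ puts mass at least $\frac12$ on it.

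In both cases
$$\rho=\mathsf p_j+\lambda(\pi-\mathsf p_j)$$
is a policy whose mean has position $x'$. Moreover,
$$\xi\le1-m_0,\qquad\xi\asymp m,\qquad|\lambda-1|\le y/m\le1,\qquad\min\{x',1-x'\}\gtrsim\lambda m.\tag{11}$$

**Step 4: Compare $\rho$ with $\pi$.** Let $v_{j'}$ be the other endpoint. Apply Lemma 10 to $\pi^e$ and to $\mathsf n(r)$, using $r-u_e(r)\le g$. This gives
$$R(\pi)\le(1-\xi)R(\mathsf p_j)+\xi R(\mathsf p_{j'})+O(g).$$
Both fixed prices earn at most $\mathrm{OPT}(\sigma)\le R(\pi)+\sqrt\epsilon$. As $1-\xi\ge m_0$, it follows that $|R(\pi)-R(\mathsf p_j)|\lesssim\sqrt\epsilon+g$. By (8), (10) and (11),
$$|R(\rho)-R(\pi)|\lesssim\frac ym(\sqrt\epsilon+g)\lesssim\sqrt\epsilon.\tag{12}$$
Lemma 10 also gives
$$|A_e(\rho)-A_e(\pi)|=|\lambda-1|\,|A_e(\pi)-F_e(j)|\lesssim\kappa y+\epsilon.\tag{13}$$
Since $|s_e(\pi)-v_j|\lesssim m+\epsilon$, we obtain
$$s_e(\rho)-v_j=\lambda\big(s_e(\pi)-v_j\big)\frac{A_e(\pi)}{A_e(\rho)}=\lambda\big(s_e(\pi)-v_j\big)+O\big(\lambda(\kappa my+\epsilon)\big).\tag{14}$$
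In particular, $|s_e(\rho)-s_e(\pi)|\lesssim y+\epsilon$.

If $\lambda>1$, evaluating $Q$ at the center gives $f^2\sigma\le-Q\le2\kappa m^2$, so $(\lambda-1)\sigma\lesssim\kappa my$. For every value of $\lambda$, (14) therefore yields
$$t:=(S(\rho)-\sigma)_+\lesssim\lambda(\kappa my+\epsilon).$$

**Step 5: Align $\rho$.** If $t=0$, which includes the case $\lambda=0$, put $\pi'=\rho$. Otherwise obtain $\pi'$ by aligning $\rho$. This is possible because $\phi=\sigma$ at position $x'$. By Lemma 11(a) and (11), aligning changes each $A_e$ and $R_e$ by $O(\kappa y+\epsilon/m)$.

If $m\ge\sqrt\epsilon$, this bound is $O(\sqrt\epsilon)$. If $m<\sqrt\epsilon$, then $t\lesssim m^2+\epsilon\lesssim\epsilon$, and Lemma 11(c) bounds the loss by $O(\sqrt\epsilon)$. With (12), this proves the revenue bound.

Finally, (13), (14) and the bounds on the alignment give
$$|A_e(\pi')-A_e(\pi)|\lesssim\min\{1,\ \kappa y+\epsilon/m\},\qquad|s_e(\pi')-s_e(\pi)|\lesssim y+\epsilon.$$
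By (8), their product is $O(\kappa y^2+\epsilon y/m+\epsilon)=O(\epsilon)$. Lemma 12 completes the proof of Theorem 4. ∎

### A.2 Proofs of Theorem 5 and Proposition 6

**Lemma 13 (Ladder).** For every instance and every $N$, there are policies $\pi_{(0)},\dots,\pi_{(N+1)}$ such that, for $k\le N$,
$$S(\pi_{(k)})\le\sigma_k+\frac{\eta_k}2,\qquad R(\pi_{(k)})\ge\mathrm{OPT}(\delta)-2K\eta_k^\beta,\qquad\pi_{(k)}\ge\frac{\pi_{(k+1)}}{2K}\ \text{ entrywise}.$$

*Proof.* Let $\pi_{(N+1)}$ be optimal at tolerance $\delta$, and work backward. At step $k$ we have
$$S(\pi_{(k+1)})\le\max\{\delta,\eta_{k+1}\}\le\sigma_k+\eta_k.$$
Since $2K\eta_{k+1}^\beta\le\eta_k^\beta$, we also have $R(\pi_{(k+1)})\ge\mathrm{OPT}(\delta)-\eta_k^\beta\ge\mathrm{OPT}(\sigma_k)-\eta_k^\beta$.

Apply Theorem 4 to $\pi_{(k+1)}$ with $\sigma=\sigma_k$ and $\epsilon=\eta_k$. The mixture in (1) with $\theta=1/(2K)$ has all three properties. ∎

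**Lemma 14 (Confidence Bounds).** With probability at least $1-T^{-2}$, both $|\hat R(\pi)-R(\pi)|$ and $|\hat S(\pi)-S(\pi)|$ are at most $\mathrm{err}(\pi)$, for all rounds and all $\pi\in\Pi$.

*Proof.* Fix $(e,j)$. Let $N$ count the offers of $v_j$ to group $e$ so far, and write $P=P_e(j)$. A Bernoulli variable $Y$ with mean $p$ has $\mathbb E\exp(-Y)\le\exp(-p/2)$. So $\exp(q_eP/2-N)$ is a supermartingale. By Ville's inequality, $N\ge q_eP/2-\iota$ at all times, except with probability $\exp(-\iota)$.

By Hoeffding's inequality, the empirical rate is within $\sqrt{\iota/(2N)}$ of $F_e(j)$ for all $1\le N\le T$, except with probability $2T\exp(-\iota)$. Summed over $(e,j)$, the failure probability is at most $T^{-2}$.

If $q_eP\ge4\iota$, then $N\ge q_eP/4$, so $|\hat F_e(j)-F_e(j)|\le b_e(j)$. Otherwise $b_e(j)\ge1$, and this inequality is trivial. The bound for $\hat R$ follows at once. The bound for $\hat S$ follows from $\hat A_e\ge f$ and
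$$\hat s_e-s_e=\frac1{\hat A_e}\sum_j\pi^e(j)(v_j-s_e)\big(\hat F_e(j)-F_e(j)\big).\qquad∎$$

*Proof of Theorem 5.* Work on the event of Lemma 14, and take a ladder with $N=k_0+T$. Every $\pi\in\mathcal C_k$ has
$$S(\pi)\le\sigma_k+\eta_k=\max\{\delta,\eta_k\}.\tag{15}$$
We show by induction that, at the start of epoch $k$,
$$P_e(j)\ge\frac{n_k}{2K}\,\pi^e_{(k)}(j)\quad\text{for all }e,j.\tag{16}$$
The warm-up gives this for $k=k_0$. Given (16), Cauchy–Schwarz yields
$$\mathrm{err}(\pi_{(k)})\le\frac2f\sqrt{\frac{10Kd\,\iota}{n_k\min_eq_e}}\le\frac{\eta_k}4.$$
Thus $\pi_{(k)}\in\mathcal C_k$. By (15), (2) and Lemma 13,
$$\max_{\mathcal C_k}\hat R-\hat R(\pi_{(k)})\le3K\eta_k^\beta+\eta_k/2\le4K\eta_k^\beta.$$
So $\pi_{(k)}\in\Pi_k$. The policy played for $(e,j)$ therefore gives that pair probability at least $\pi^e_{(k)}(j)\ge\pi^e_{(k+1)}(j)/(2K)$. This proves (16) for $k+1$.

Comparison with $\pi_{(k)}$ shows that every policy in $\Pi_k$ has regret at most $7K\eta_k^\beta$. Epoch lengths grow geometrically, so a round $t$ in epoch $k$ has $t\lesssim\iota/\eta_k^2$. Hence
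$$\mathrm{Reg}\lesssim\min\{T,n_{k_0}\}+\sum_{t\le T}(\iota/t)^{\beta/2}\lesssim\min\{T,n_{k_0}\}+T(\iota/T)^{\beta/2}.$$

In case (a), $n_0\lesssim\iota$. By (15), excess arises only while $\eta_k>\delta$, and thus only in the first $O(\iota/\delta^2)$ rounds. It is $O(\sqrt{\iota/t})$ in round $t$. Summing proves (a).

In case (b), $n_{k_0}\lesssim\iota/\delta^2$, and (15) gives zero excess. ∎

*Proof of Proposition 6.* On the event of Lemma 14, an optimal policy is always eligible, with objective value at least $\mathrm{OPT}(\delta)$. So both the regret and the excess of round $t$ are at most $2\,\mathrm{err}(\pi_t)$. For each $(e,j)$,
$$\sum_{t\le T}\frac{\pi_t^e(j)}{\sqrt{1+\sum_{t'<t}\pi_{t'}^e(j)}}\le2\sqrt T.$$
Summing over $(e,j)$ proves the claim. ∎

### A.3 Proof of Theorem 7

We measure money in quarters, so the prices are $1,2,3,4$. This changes only constants. Let $\|\cdot\|$ be the $\ell_1$ norm, and write
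$$\mathrm{reg}(\pi)=\mathrm{OPT}(\delta)-R(\pi),\qquad\mathrm{exc}(\pi)=(S(\pi)-\delta)_+.$$
Let $W$ be the supremum of $\mathbb E[\mathrm{Exc}]$ over instances. It suffices to bound $W$ below by each term of (3) separately. Each bound compares an instance $F$ with a perturbation $F'$, and primes denote quantities under $F'$.

The following change of measure is standard; see Garivier, Ménard and Stoltz (2019).

**Lemma 15 (Change of Measure).** Let $F$ and $F'$ differ by $\zeta$ in one entry, with both values in $[0.05,0.95]$. Let $E\subseteq\Pi$ be measurable and $n\le T$. Suppose that, under $F$, the expected number of rounds $t\le n$ with $\pi_t\in E$ is at least $n/2$. Then under $F'$ it is at least $\frac n4\exp(-44n\zeta^2)$.

*Proof.* The Bernoulli divergence satisfies $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the laws of the first $n$ rounds have divergence at most $22n\zeta^2$.

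Draw $t$ uniformly from $\{1,\dots,n\}$, and let $p\ge\frac12$ and $p'$ be the probabilities of $\pi_t\in E$ under the two instances. Data processing gives
$$22n\zeta^2\ge\mathrm{kl}(p,p')\ge\tfrac12\log(1/p')-\log2.\qquad∎$$

#### The instances

We use three demand types, each with a designated pair of prices:

| Type | Acceptance rates | Pair |
|---|---|---|
| $X$ | $(0.9,\ 0.9,\ a,\ 0.1)$ | $\{2,3\}$ |
| $Y$ | $(0.64,\ 0.49,\ 0.49,\ 0.49)$ | $\{1,4\}$ |
| $Z$ | $(0.96,\ 0.96,\ b,\ b)$ | $\{2,4\}$ |

The parameters $(a,b)$ stay in a small fixed neighborhood of the *base values* $(0.4,0.56)$ of Example 1. Group 1 always has demand $\gamma X$ for some $\gamma\in[\frac14,1.1]$. The factor $\gamma$ does not affect accepted prices. Every other group has type $Y$ or $Z$.

For $r\in[2,3]$, let $\pi[r]$ give each group the distribution on its pair with mean $r$. At the base values, the resulting accepted prices, written as revenue over acceptance rate, are
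$$s_X(r)=\frac{3-0.6r}{1.9-0.5r},\qquad s_Y(r)=\frac{0.2+0.44r}{0.69-0.05r},\qquad s_Z(r)=\frac{1.6+0.16r}{1.36-0.2r}.$$
Call the denominators $A_X,A_Y,A_Z$. Cross-multiplying gives
$$s_Y-s_X=-\frac{(r-2.6)^2}{4A_XA_Y},\qquad s_X-s_Z=\frac{(r-2)(r-2.6)}{5A_XA_Z},\qquad s_Y-s_Z=\frac{2(r-2.6)(4-r)}{25A_YA_Z}.\tag{17}$$
The revenue $R(\pi[r])$ is affine in $r$. We call its slope $\tau$ the *tilt*.

**Lemma 16 (Other Prices Are Costly).** There are $c_1,\tau_0>0$ such that every instance above with $0\le\tau\le\tau_0$ satisfies
$$R(\pi)\le R(\pi[\bar r])-c_1\|\pi-\pi[\bar r]\|\quad\text{for all }\pi\in\Pi.$$
Here $\bar r$ is the point of $[2,3]$ nearest to $r(\pi)$.

*Proof.* For each type, draw the line through its revenues at its two designated prices. At the base values, these lines are the numerators of $s_X,s_Y,s_Z$. The other two revenues lie below the line, by $1.5$ and $0.2$ for $X$, by $0.1$ and $0.05$ for $Y$, and by $0.8$ and $0.4$ for $Z$. These gaps stay bounded away from zero for nearby $(a,b)$.

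Let $M$ be the total mass that $\pi$ puts outside the pairs. Group 1 shows that $|r(\pi)-\bar r|\le M$. All groups have mean $r(\pi)$, so for a constant $c'>0$,
$$R(\pi)\le R(\pi[\bar r])+\tau M-c'M.$$
Moving the outside mass onto the pairs changes each mean by at most $3M$, and a distribution on a pair is an affine function of its mean. Hence $\|\pi-\pi[\bar r]\|\lesssim M$. Take $\tau_0=c'/2$. ∎

Fix a small ball $\mathcal B\subset\Pi$ around $\pi[2.6]$ on which $\pi^1(3)\ge\frac12$, $s_1(\pi)\le2.5$ and $2<r(\pi)<3$, for all admissible $a$. Adding $\zeta$ to $F_1(3)$ changes $s_1$ by $\zeta\,\pi^1(3)(3-s_1)/A_1'$. So, for small $\zeta\ne0$ of either sign,
$$\frac{s_1'(\pi)-s_1(\pi)}\zeta\ge\frac14\qquad(\pi\in\mathcal B).\tag{18}$$
All perturbations below are small once $c$ and $\delta_0$ are small and $T_0$ is large. They therefore give valid instances to which Lemma 15 applies.

#### The first term

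Use the base values. Let $F=(\frac{11}{15}X,Y)$ if $G=2$, and $F=(X,Y,Z,\dots,Z)$ if $G\ge3$. In both cases the tilt is zero and $S(\pi[2.6])=0$.

By Lemma 16, the maximizers of $R$ over all of $\Pi$ are exactly the policies $\pi[r]$. So $\mathrm{reg}$ is nonnegative and does not depend on $\delta$. By (17), the continuous function $\mathrm{reg}+S$ vanishes only at $\pi[2.6]$. By compactness, $\mathrm{reg}+\mathrm{exc}\gtrsim1$ outside $\mathcal B$ when $\delta_0$ is small.

Let $E=\{\pi\in\mathcal B:\mathrm{exc}(\pi)\le\bar\delta\}$. Under $F$, the expected number of rounds outside $E$ is at most $C_1(B+W/\bar\delta)$ for a constant $C_1$.

If $W\ge1/(8C_1\bar\delta)$, we are done. Otherwise this number is at most $n/2$, where
$$n=\Big\lceil2C_1B+\frac1{4\bar\delta^2}\Big\rceil\le T.$$
Obtain $F'$ by adding $\zeta=16\bar\delta$ to $F_1(3)$. On $E$ we have $s_1-s_2\ge-2\bar\delta$. By (18), $s_1'-s_2\ge2\bar\delta$ there, and so $\mathrm{exc}'\ge\bar\delta$. Lemma 15 gives
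$$W\ge\frac{n\bar\delta}4\exp(-44n\zeta^2)\gtrsim\frac1{\bar\delta}\exp(-CB\bar\delta^2).$$

#### The second term

**Step 1: Put a policy on the fairness boundary.** For $G=2$, let $F=(\gamma X,Z)$ at the base values, and put $\psi=s_X-s_Z$. By (17), $\psi$ has a simple zero at $2.6$. So $\psi(r_\delta)=\delta$ for some $r_\delta$ that tends to $2.6$ as $\delta\to0$.

For $G\ge3$, let $F=(\gamma X,Y,Z,\dots,Z)$, and put $\psi=s_Y-s_Z$. We choose $a$, $r_\delta$ and $b$ in turn.

- The quantity $\max_{[2,3]}(s_Y-s_X)$ is continuous in $a$ and is zero at $a=0.4$. For smaller $a$, evaluation at $r=2.6$ shows that it is $\gtrsim0.4-a$. So it equals $\delta$ for some $a=0.4-O(\delta)$.
- Let $r_\delta$ attain this maximum. At the base value the unique maximizer is $2.6$, so $r_\delta\to2.6$ as $\delta\to0$.
- Since $\partial s_Z/\partial b>0$ near $r=2.6$, we can choose $b$, tending to $0.56$, with $s_Z(r_\delta)=s_X(r_\delta)$.

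In both cases, $\pi^*=\pi[r_\delta]$ satisfies $S(\pi^*)=\psi(r_\delta)=\delta$.

As $\delta\to0$, the function $\psi$ converges in $C^1[2,3]$ to its base form in (17). That form has positive derivative at $2.6$ and is positive on $(2.6,3]$. Hence there is a $c_2>0$ such that, for all small $\delta$,
$$S(\pi[r])-\delta\ge\psi(r)-\delta\ge c_2(r-r_\delta)\qquad(r_\delta\le r\le3).\tag{19}$$
Nothing so far depends on $\gamma$. We choose $\gamma$, near $\frac4{15}$ for $G=2$ and near $1$ for $G\ge3$, so that the tilt equals a small constant $\tau>0$ fixed in the next step.

**Step 2: Every other fair policy pays for its distance.** Put $D=\|\pi-\pi[\bar r]\|$. The function $S$ is Lipschitz with a constant $C_2$ that does not depend on $\gamma$. So (19) gives
$$c_2(\bar r-r_\delta)_+\le\mathrm{exc}(\pi)+C_2D.$$
By Lemma 16,
$$R(\pi^*)-R(\pi)\ \ge\ c_1D+\tau|\bar r-r_\delta|-2\tau(\bar r-r_\delta)_+.$$
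Take $\tau\le\min\{\tau_0,\ c_1c_2/(4C_2)\}$. Since $\|\pi-\pi^*\|\lesssim D+|\bar r-r_\delta|$, there are constants $c_3,C_3>0$ with
$$R(\pi^*)-R(\pi)\ \ge\ c_3\|\pi-\pi^*\|-C_3\,\mathrm{exc}(\pi)\qquad(\pi\in\Pi).\tag{20}$$
In particular, $R(\pi^*)=\mathrm{OPT}(\delta)$.

**Step 3: Nearby policies have little margin.** Let $h=s_1-s_2$ if $G=2$, and $h=s_2-s_1$ if $G\ge3$. We claim that
$$h(\pi)\ge\delta-C_4\|\pi-\pi^*\|^{1/\beta}\qquad(\pi\in\mathcal B).\tag{21}$$
For $G=2$, this is Lipschitz continuity.

For $G\ge3$, the pair of $X$ is the narrow one and the pair of $Y$ is the wide one. Lemma 11 therefore shows that every policy with mean $r\in[2,3]$ has
$$s_2(\pi)-s_1(\pi)\ \ge\ s_Y(r)-s_X(r).$$
The right side has an interior maximum $\delta$ at $r_\delta$ and a bounded second derivative. So it is at least $\delta-O((r-r_\delta)^2)$, which proves (21).

**Step 4: Perturb.** We may assume $W\le\sqrt T$. For small $\zeta>0$, let
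$$E=\{\pi:C_4\|\pi-\pi^*\|^{1/\beta}\le\zeta/8\}\subseteq\mathcal B.$$
Sum (20) over rounds. Under $F$, the expected number of rounds outside $E$ is at most $C_5(B+\sqrt T)/\zeta^\beta$ for a constant $C_5$. This is at most $T/2$ for
$$\zeta=\max\Big\{T^{-1/2},\ \big(2C_5(B+\sqrt T)/T\big)^{1/\beta}\Big\}.$$

Obtain $F'$ by adding $\zeta$ to $F_1(3)$ if $G=2$, and by subtracting it if $G\ge3$. By (18) and (21), $\mathrm{exc}'\ge\zeta/8$ on $E$. Also $T\zeta^2\lesssim1+T(B/T)^{2/\beta}$. Lemma 15 with $n=T$ now gives
$$W\ge\frac{T\zeta}{32}\exp(-44T\zeta^2)\gtrsim\sqrt T\exp\big(-CT(B/T)^{2/\beta}\big).$$
This is the second term of (3), and Theorem 7 is proved. ∎

**Sharpness of Theorem 4.** Take the instance of Step 1, and let $0<\epsilon\le\delta$. A policy with $S(\pi)\le\delta-\epsilon$ has $\|\pi-\pi^*\|\gtrsim\epsilon^\beta$. This follows from (21) inside $\mathcal B$ and is trivial outside it. By (20),
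$$\mathrm{OPT}(\delta)-\mathrm{OPT}(\delta-\epsilon)\gtrsim\epsilon^\beta.$$
So the exponent in (2) is optimal for every $G$. Taking $\epsilon=\delta$ gives the claim made in Section 6.
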